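\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ts}{\theta^\star}
\newcommand{\tO}{\widetilde O}
\newcommand{\DFL}{\texttt{local SGD}}
\newcommand{\ag}{\texttt{Aggr-GA}}
\newcommand{\nga}{\texttt{Network-GA}}

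\title{Gaussian approximation in total variation for\\ Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing time-uniform Gaussian approximations for local SGD bound a coupling error. They calibrate only the statistics that are insensitive to this error, and they cannot show that a procedure is optimal. We determine when the error can be made zero. Suppose that $K\gg\log n$ clients run $n$ iterations, that the gradient noise has a continuous component, and that the network average is recorded at $R$ checkpoints after a burn-in. If $R=o(\sqrt{nK})$, the entire record is asymptotically Gaussian in total variation, and this threshold is sharp. In particular, every iterate may be recorded when $K\gg n$. For step-size exponents above $2/3$ no spectral gap is needed, so rings of any length are covered. On well-connected networks with $K$ in a polynomial range, we prove Le Cam equivalence to an explicit Gaussian autoregression. This yields the optimal delay, with its sharp constant, for detecting a poisoning attack.
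\end{abstract}

\section{Introduction}

In decentralized federated learning, $K$ clients run stochastic gradient descent on their own data and periodically average their parameters with their neighbors \citep{mcmahan,stich}. Someone who monitors the system sees a sequence of checkpoints of the averaged model. Confidence sets, convergence diagnostics and alarms against poisoning all have to be computed from this record. The basic statistical question is therefore what its distribution is.

\citet{bkw} gave a first time-uniform answer. For step sizes $\eta_t\asymp t^{-\beta}$ and noise with $p$ moments, they coupled the averaged iterates of \DFL\ with a Gaussian autoregression, called \ag. Their partial sums differ by about $n^{1-\beta}+n^{1/p}K^{-1/2}$, which suffices to calibrate a CUSUM alarm. Three issues remain. First, a result of this type does not justify calibrating an arbitrary detector, such as a trained classifier, on the Gaussian process. Second, it gives no lower bounds, because a better detector might exploit what the coupling error hides. Third, it requires a spectral gap, which a large ring or grid does not have.

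An approximation in \emph{total variation} addresses the first two issues at once, since it holds simultaneously for all functions of the record. It is a demanding requirement. The dimension of the record grows with $n$, and the record is not Markov, being a projection of a nonlinear chain in dimension $Kd$. We prove such an approximation without assuming a spectral gap, and we find the number of checkpoints at which it breaks down.

\subsection{Main Contributions}

\noindent$\mathbf{(1)}$ Section \ref{se:tv} gives a bound that holds for every connection matrix and every synchronization period.

\begin{theorem}[Theorem \ref{thm:tv}, Informal]
For $R$ checkpoints of \DFL\ with $K$ clients and $n$ iterations,
\[
\tv(\text{checkpoints},\ \text{Gaussian process})\lesssim\frac{R}{\sqrt{nK}}+\sqrt{R\,n^{-\beta}\pi_n\log n}+ne^{-cK},
\]
where $\pi_n$ is an averaged return probability of the random walk on the network.
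\end{theorem}

\noindent$\mathbf{(2)}$ The first term cannot be improved on any network, whichever Gaussian process is used (Theorem \ref{thm:sharp}). It determines the threshold $R\asymp\sqrt{nK}$ on networks with a spectral gap for all $\beta>1/2$. It also does so, for $\beta>2/3$, on all connected networks whose weights are bounded below (Corollary \ref{cor:tv}). Thus more clients make the trajectory \emph{more} Gaussian.

\smallskip
\noindent$\mathbf{(3)}$ Section \ref{se:lecam} identifies the statistical experiment on networks with a spectral gap.

\begin{theorem}[Theorem \ref{thm:lecam}, Informal]
Let $\log n\ll K\le n^{4\beta-1-\epsilon}$ and $R=o(\sqrt{nK})$. Observing the checkpoints, with or without a weak attack, is asymptotically equivalent to observing \ag\ with one additional drift vector. For every problem with skewed noise, no Gaussian approximation in total variation exists once $R\gtrsim\sqrt{nK}$.
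\end{theorem}

\noindent$\mathbf{(4)}$ As an application, Theorem \ref{thm:attack} gives the detection boundary for poisoning. An attack that shifts the average gradient by $v$ can be detected within $\ell$ iterations if $K\ell\,v^\top S^{-1}v$ exceeds $2\log(n/\ell)$ by a constant factor, where $S$ is the noise covariance. Below this level no alarm based on the checkpoints has any power.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $|\cdot|_{\rm op}$ for the operator norm. For a random vector, $\|X\|_p=(\IE|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$. For an array $v=(v^1,\dots,v^K)$ indexed by clients, $\av v=K^{-1}\sum_kv^k$ and $|v|_K^2=K^{-1}\sum_k|v^k|^2$. Products of arrays are taken client by client, and $K\times K$ matrices act on the client index. We put $J=K^{-1}\mathbf 1\mathbf 1^\top$. The total variation distance between the laws of $X$ and $X'$ is $\tv(X,X')$.

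The constants $c,C>0$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d$, the step-size parameters, the burn-in fraction $\kappa$ and the constants in the assumptions in force. Throughout, $n$ is larger than such a constant.

\subsection{Related Literature}

Central limit theory for \DFL\ is due to \citet{li22} for fixed $K$ and to \citet{guchen} for growing $K$. After \citet{bkw}, \citet{levin} proved Berry--Esseen bounds and bootstrap validity for the last iterate of federated linear stochastic approximation. \citet{lileiwu} showed that the fluctuations of an individual client need not be Gaussian. For trajectories of stochastic approximation there are strong couplings \citep{xie,blw,keslin,llrw} and rates of weak convergence \citep{llz}. These results do not control the law of the trajectory in total variation.

The closest results in total variation concern a single Markov chain. \citet{kmw} proved Le Cam equivalence between a chain observed on a coarse grid and its diffusion limit. They use the condition that there are fewer observations than steps between observations, which is the case $K=1$ of our threshold. \citet{kmh} used local limit theorems to obtain approximations of this kind for a Robbins--Monro recursion. Both works expand the transition density of a fully observed chain of fixed dimension. Here almost all of the state is hidden, its dimension diverges, and the noise need not have a density. Our proof takes a different route. We cancel the nonlinearity exactly at the checkpoints by perturbing the noise of a random subset of the clients, and we bound the cost of this perturbation. The tools taken from elsewhere are credited where they are used.

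\section{Total variation theory for local SGD}\label{se:tv}

\subsection{Preliminaries}

Client $k$ has a loss $f_k(\theta,\xi)$, $\theta\in\R^d$, and receives data $\xi_t^k\sim\mathcal P_k$, independently over $t$ and $k$. Its risk is $F_k(\theta)=\IE f_k(\theta,\xi^k)$, and its gradient noise is $g_k(\theta,\xi)=\nabla F_k(\theta)-\nabla f_k(\theta,\xi)$. The target $\ts$ minimizes $F=K^{-1}\sum_kF_k$. Client weights $w_k\asymp1/K$ are covered by replacing $f_k$ with $Kw_kf_k$.

\subsubsection{Communication}

Let $\bC$ be a symmetric stochastic $K\times K$ matrix and $\tau\ge1$ an integer. Put $C_t=\bC$ if $\tau$ divides $t$, and $C_t=I$ otherwise. Starting from a deterministic array $\theta_0$, \DFL\ computes
\begin{equation}\label{eq:sgd}
\theta_t=C_t\Big[\theta_{t-1}-\eta_t\big(\nabla f_k(\theta^k_{t-1},\xi_t^k)-u_t^k\big)_{k\le K}\Big],\qquad Y_t=\av{\theta_t}.
\end{equation}
Here $\eta_t=\eta_0(t+k_0)^{-\beta}$ with $\eta_0,k_0>0$ and $\beta\in(1/2,1)$, and we abbreviate $\eta=\eta_n$. The deterministic vectors $u_t^k$ model poisoning. They vanish for honest clients.

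\subsubsection{Checkpoints}

Fix $\kappa\in(0,1)$ and let $1\le m\le1/\eta$ be an integer. The checkpoints $\cT=\{t_1<\dots<t_R\}$ are the multiples of $m$ in $[\kappa n,n]$, so that
\begin{equation}\label{eq:R}
R\asymp n/m\gtrsim n\eta .
\end{equation}
We observe $Y_\cT=(Y_t)_{t\in\cT}\in\R^{Rd}$. All upper bounds pass to subsets of $\cT$.

\subsection{Gaussian approximation on an arbitrary network}

Our conditions are listed in Appendix \ref{se:ass}. Assumptions \ref{ass:sc} and \ref{ass:mom} ask for strong convexity, Lipschitz Hessians and four moments. Assumption \ref{ass:doeblin} asks that the noise have a continuous component. Some such condition is unavoidable, since discrete data give a discrete record.

We linearize each client at its own mean. Let $H_t^k=\nabla^2F_k(\IE\theta_{t-1}^k)$, and let $Z_t^k$ be independent centered Gaussian vectors with the covariance of $g_k(\IE\theta^k_{t-1},\xi^k)$. Define the Gaussian process \nga\ by
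\begin{equation}\label{eq:nga}
X_t=C_t\big[(I-\eta_tH_t)X_{t-1}+\eta_tZ_t\big],\quad X_0=0,\qquad Y_t^N=\IE Y_t+\av{X_t}.
\end{equation}
The network enters our bound only through
\[
\pi_n=\max_{k\le K}\ \eta\sum_{0\le j<1/\eta}\big(\bC^{2\lfloor j/\tau\rfloor}\big)_{kk}\ \in[\eta,2].
\]
Its inverse is a version of the effective number of neighbors of \citet{vogels}.

\begin{theorem}\label{thm:tv}
Under Assumptions \ref{ass:sc}--\ref{ass:doeblin}, for all $K$, $\bC$, $\tau$ and $m$,
\begin{equation}\label{eq:main}
\tv(Y_\cT,Y^N_\cT)\lesssim\frac R{\sqrt{nK}}+\sqrt{R\,\eta\,\pi_n\log n}+ne^{-cK}.
\end{equation}
\end{theorem}

Theorem \ref{thm:tv} is proved in Appendix \ref{se:proof-tv}. The next two results, proved in Appendix \ref{se:proof-sharp}, locate the threshold.

\begin{corol}\label{cor:tv}
Grant Assumptions \ref{ass:sc}--\ref{ass:doeblin}. Let $\tau$ be fixed, $K/\log n\to\infty$ and $R=o(\sqrt{nK})$. Suppose that either
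\begin{itemize}
\item[(a)] $|\bC-J|_{\rm op}\le\rho$ for a fixed $\rho<1$, or
\item[(b)] $\beta>2/3$, the graph of $\bC$ is connected, and the diagonal and all nonzero entries of $\bC$ are at least a fixed $c_*>0$.
\end{itemize}
Then $\tv(Y_\cT,Y_\cT^N)\to0$. Equivalently, there are couplings with
\[
\IP\big(Y_t=Y_t^N\text{ for all }t\in\cT\big)\to1 .
\]
If $K/n\to\infty$, one may take $\cT$ to be all the integers in $[\kappa n,n]$.
\end{corol}

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $f_k(\theta,\xi)=(\theta-\xi)^2/2$ with standard exponential data. For all $K$ larger than a constant, and all $\bC$, $\tau$ and $m$,
\[
\inf_{G\ \mathrm{Gaussian}}\tv(Y_\cT,G)\gtrsim\min\Big\{1,\frac R{\sqrt{nK}}\Big\}.
\]
\end{theorem}

\begin{remark}[Reading the threshold]
The condition $R\ll\sqrt{nK}$ is the same as $R\ll mK$. There must be fewer checkpoints than gradients computed between two checkpoints. If every synchronization is recorded, the number of rounds must be small compared with $\tau K$.
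\end{remark}

\begin{remark}[No consensus is needed]
Case (b) puts no upper limit on $K$. It covers a ring with $K\gg n$, on which most pairs of clients never influence each other. It includes the ring topology and the exponents $\beta\ge3/4$ in the experiments of \citet{bkw}.
\end{remark}

\section{Le Cam equivalence and optimal attack detection}\label{se:lecam}

\subsection{Motivation}

The process \eqref{eq:nga} depends on every client's Hessian and on the unknown mean path. To design procedures and prove them optimal, we want a limit with few parameters. A spectral gap provides one. In this section we work under Assumptions \ref{ass:sc}--\ref{ass:doeblin} and the following conditions.

\begin{assumption}\label{ass:gap}
The period $\tau$ is fixed and divides $m$, and $|\bC-J|_{\rm op}\le\rho$ for a fixed $\rho<1$. Moreover, $K/\log n\to\infty$ and $K\le n^{4\beta-1-\epsilon}$ for a fixed $\epsilon>0$.
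\end{assumption}

Since $4\beta-1>1$, this range contains values $K\gg n$.

\subsection{The limit experiment}

Let $A^k=\nabla^2F_k(\ts)$, $A=K^{-1}\sum_kA^k$ and $S=K^{-1}\sum_k\var\,g_k(\ts,\xi^k)$. The array $\gamma^\star=(\nabla F_k(\ts))_k$ has average zero, so we may define
\[
b=\frac1K\sum_kA^k\Big[\frac{\tau-1}2\gamma^\star+\tau\sum_{s\ge1}\bC^s\gamma^\star\Big]^k .
\]
This is the first-order drift caused by heterogeneity. Its constant step-size counterpart appears in \citet{mangold}; see also \citet{versini}. With $Z_t$ i.i.d.\ $N(0,S)$ and $Y_0^A=Y_0$, put
\begin{equation}\label{eq:aga}
Y_t^A-\ts=(I-\eta_tA)(Y^A_{t-1}-\ts)+\eta_t\big(\eta_tb+\av{u_t}+K^{-1/2}Z_t\big).
\end{equation}
For $b=0$ and $u=0$ this is the \ag\ recursion. Let $\upsilon_t=K^{-1}\sum_k|u_t^k|$, and call an attack \emph{weak} if $K\sum_{t\le n}\upsilon_t^2\le(\log n)^2$.

\begin{theorem}\label{thm:lecam}
(i) If $R=o(\sqrt{nK})$, then $\tv(Y_\cT,Y^A_\cT)\to0$, uniformly over all problems that satisfy the assumptions with given constants and over all weak attacks. In particular, the Le Cam distance between the experiments that observe $Y_\cT$ and $Y^A_\cT$ tends to zero.

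(ii) Suppose that $u=0$ and that $K^{-1}\sum_k\IE(e^\top g_k(\ts,\xi^k))^3\ge c$ for some unit vector $e$. Then $\inf_{G\ \mathrm{Gaussian}}\tv(Y_\cT,G)\to0$ if and only if $R=o(\sqrt{nK})$.
\end{theorem}

Thus every decision problem with bounded loss has asymptotically the same risks in the two experiments \citep{lecam}. Below the threshold, the record of an honest run carries asymptotically no information about the losses and data distributions beyond $(\ts,A,S,b)$.

\begin{remark}[When is \ag\ exact?]
Removing $b$ from \eqref{eq:aga} shifts $Y^A_\cT$ by a vector of squared Mahalanobis length of order $nK\eta^2|b|^2$; see Step III in Appendix \ref{se:proof-lecam}. So, in the setting of part (i) with $u=0$, \ag\ is itself valid in total variation exactly when $K|b|^2=o(n^{2\beta-1})$. The restriction on $K$ in \citet{guchen} and \citet{bkw} is therefore a matter of centering.
\end{remark}

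\subsection{The optimal poisoning alarm}

Consider attacks that start after an unknown time $t^*\in[(1+\kappa)n/2,\,n-\ell]$. This means that $u_t=0$ for $t\le t^*$, while $\av{u_t}=v$ and $\upsilon_t\lesssim|v|$ for $t>t^*$. An \emph{alarm} is a stopping time $\hat T\in\cT\cup\{\infty\}$ for the filtration of the checkpoints. We write $\IP_0$ for the law without attack.

\begin{theorem}\label{thm:attack}
Let $R=o(\sqrt{nK})$, $m\eta\to0$, $m=o(\ell)$ and $\ell=o(n)$. Suppose that, for a fixed $\lambda>0$,
\[
K\ell\;v^\top S^{-1}v=2\lambda\log(n/\ell).
\]
(i) If $\lambda>1$, there is an alarm with $\IP_0(\hat T\le n)\to0$ and $\IP_{t^*,v}(t^*<\hat T\le t^*+\ell)\to1$, uniformly over such attacks. It uses $A$ and $S$, but not $\ts$, $b$, $t^*$ or the direction of $v$.

(ii) If $\lambda<1$, every alarm, even one that knows $v$ and all the losses and data distributions, satisfies
\[
\min_{t^*}\IP_{t^*,v}(\hat T\le t^*+\ell)\le\IP_0(\hat T\le n)+o(1).
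\]
\end{theorem}

Both theorems are proved in Appendix \ref{se:proofs3}. The constant $2$ is the classical one for Gaussian scan statistics \citep{adh}. Theorem \ref{thm:lecam} is what makes it a lower bound for \DFL.

\begin{remark}[Comparison with CUSUM]
The optimal alarm scans the innovations of the record. The alarm of \citet{bkw}, which also takes $A$ and $S$ as inputs, monitors partial sums of the iterates. These fluctuate on the scale $\sqrt{n/K}$, and an attack moves their mean in \eqref{eq:aga} by $O(\ell|v|)$. The two scales meet only when $K\ell|v|^2\gtrsim n/\ell$, in place of $\log(n/\ell)$.
\end{remark}

\section{Conclusion}

Up to $o(\sqrt{nK})$ checkpoints, no test can distinguish \DFL\ from a Gaussian process, and beyond this number skewness becomes visible. Both procedures and impossibility results therefore transfer from Gaussian models. The price, compared with a strong coupling, is a burn-in, a continuous noise component and $K\gg\log n$. We do not know whether the last condition, or the condition $\beta>2/3$ in Corollary \ref{cor:tv}(b), can be removed.

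\appendix

\section{Technical assumptions}\label{se:ass}

The constants below do not depend on $k$ or $K$.

\begin{assumption}[Strong convexity and smoothness]\label{ass:sc}
There are $0<\mu\le L$ such that $\mu I\preceq\nabla^2F_k\preceq LI$ and $\nabla^2F_k$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Moments]\label{ass:mom}
The noise $g_k(\theta,\xi^k)$ is centered, $\|\nabla f_k(\ts,\xi^k)\|_4\le L$, and $\|\nabla f_k(\theta,\xi^k)-\nabla f_k(\theta',\xi^k)\|_4\le L|\theta-\theta'|$. Also $|\theta_0^k-\ts|\le L$ and $|u_t^k|\le L$.
\end{assumption}

\begin{assumption}[Continuous component]\label{ass:doeblin}
For every $B<\infty$ there is $\epsilon_0>0$ with the following property. If $|\vartheta-\ts|\le B$, there is a cube of side $\epsilon_0$, depending on $k$ and $\vartheta$, on which the law of $g_k(\theta,\xi^k)$ dominates $\epsilon_0$ times Lebesgue measure whenever $|\theta-\vartheta|\le\epsilon_0$.
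\end{assumption}

Assumption \ref{ass:doeblin} is a Doeblin condition, as in \citet{bally}. It bounds the noise covariance below by $cI$ on bounded sets. Since $\nabla F_k$ is Lipschitz, it is enough to check it for $\nabla f_k$ in place of $g_k$.

For example, take linear regression with standard Gaussian covariates $x$, bounded client coefficients, and Gaussian errors whose variances are bounded above and below. The gradient is $sx$, where $s$ is the residual. For bounded $\theta$, the density of $(x,s)$ is bounded below on $[-1,1]^d\times[1,2]$. Hence the density of $sx$ is bounded below on $[-1,1]^d$, and all three assumptions hold.

\section{Proof of Theorem \ref{thm:tv}}\label{se:proof-tv}

The proof has four parts.
\begin{itemize}
\item Section \ref{se:steer} shows that the average of a linear network can be steered at a cost that does not depend on the network.
\item Section \ref{se:lin} uses this to cancel the nonlinear terms exactly at the checkpoints.
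\item Section \ref{se:gauss} uses it again to show that no single noise vector has much leverage. The noise can then be replaced by Gaussian noise.
\item Section \ref{se:final} inserts the moment bounds.
\end{itemize}
The auxiliary Propositions \ref{p:stab}--\ref{p:reflect} are collected in Appendix \ref{se:aux}.

\subsection{Steering the network average}\label{se:steer}

Let $\Psi(j,t)=\exp(-\frac\mu2\sum_{j<i\le t}\eta_i)$. Call $t$ \emph{late} if $\kappa'n\le t\le n$ for a fixed $\kappa'>0$, on which constants may depend. For late $t$ and $1\le j\le t$,
\begin{equation}\label{eq:kernel}
\eta_j\Psi(j,t)\lesssim\eta e^{-c\eta(t-j)},\qquad\sum_{0\le i\le t/2}\Psi(i,t)\lesssim e^{-cn^{1-\beta}}.
\end{equation}

In Sections \ref{se:steer}--\ref{se:gauss}, $H_t^k$ are arbitrary deterministic symmetric matrices with $\mu I\preceq H_t^k\preceq LI$. For a sequence of arrays $\phi=(\phi_t)$, let $\cL[\phi]$ solve
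\[
\cL[\phi]_t=C_t\big[(I-\eta_tH_t)\cL[\phi]_{t-1}+\eta_t\phi_t\big],\qquad\cL[\phi]_0=0 .
\]
The matrix $C_t$ is doubly stochastic, and $|I-\eta_tH^k_t|_{\rm op}\le1-\mu\eta_t$ for all but boundedly many $t$. So for any array $B$ of $d\times d$ matrices,
\begin{equation}\label{eq:adjoint}
\av{B\cL[\phi]_t}=\sum_{j\le t}\eta_j\av{B_{j,t}\phi_j},\qquad\max_k|B_{j,t}^k|_{\rm op}\lesssim\Psi(j,t)\max_k|B^k|_{\rm op}.
\end{equation}
Put $t_0=t_1-\lceil1/\eta\rceil\ge3\kappa n/4$. The intervals $(t_{i-1},t_i]$, $1\le i\le R$, are called \emph{blocks}. Their lengths lie between $m$ and $2/\eta$. Fix $c_1=\mu^2/(8L^2)$.

\begin{proposition}\label{p:steer}
Let the arrays $r_t$, the vectors $q_t\in\R^d$ and the weights $\omega_t\in\R^K$ be adapted to a filtration $(\cF_t)$, and let the arrays $\Delta_t$ be predictable. Assume that all are square integrable and that
\begin{equation}\label{eq:omega}
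\av{\omega_t}=1,\qquad0\le\omega_t^k\lesssim1,\qquad\big|\IE[\omega_t|\cF_{t-1}]-\mathbf 1\big|_K^2\le2c_1 .
\end{equation}
Put $e^0=\cL[r+\Delta]$. Define $h_t\in\R^d$ and $e=\cL[r+\Delta-\omega h]$ recursively by $h_t=0$ for $t\le t_0$ and
\[
h_t=q_t+p_t,\qquad p_t=\av{\Delta_t-H_te_{t-1}}\qquad(t_0<t\le t_R).
\]
Then, for $t_0\le t\le t_R$,
\begin{equation}\label{eq:mean-e}
\av{e_t}=\av{e^0_{t_0}}+\sum_{t_0<j\le t}\eta_j\big(\av{r_j}-q_j\big).
\end{equation}
Moreover $\sum_t\|h_t\|^2\lesssim\sum_tw_t^2$, where the sums run over $t_0<t\le t_R$ and
\[
w_t=\|q_t\|+\|\av{\Delta_t}\|+\|\av{e_{t-1}}\|+\|\av{e^0_{t-1}}\|+\|\av{H_te^0_{t-1}}\| .
\]
\end{proposition}

\begin{proof}
Averaging the recursion for $e$ over the clients gives \eqref{eq:mean-e}. Write $e_t-e_t^0=y_t\mathbf 1+z_t$ with $\av{z_t}=0$, and put $\zeta_t^2=\IE|z_t|_K^2$. Then $\zeta_{t_0}=0$, $\|y_{t-1}\|\le w_t$, and
\begin{equation}\label{eq:p}
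\|p_t\|\le L\zeta_{t-1}+Cw_t .
\end{equation}
Since $I-J$ commutes with $C_t$,
\[
z_t=C_t\Big[(I-J)(I-\eta_tH_t)z_{t-1}-\eta_t(I-J)H_t(y_{t-1}\mathbf 1)-\eta_t(\omega_t-\mathbf 1)(p_t+q_t)\Big].
\]
Both $C_t$ and $I-J$ are contractions for $|\cdot|_K$. The term $(\omega_t-\IE[\omega_t|\cF_{t-1}])p_t$ is orthogonal to all $\cF_{t-1}$-measurable terms. Therefore
\[
\zeta_t\le\Big[\big((1-\mu\eta_t)\zeta_{t-1}+L\eta_tw_t+\sqrt{2c_1}\,\eta_t\|p_t\|\big)^2+C\eta_t^2\|p_t\|^2\Big]^{1/2}+C\eta_t\|q_t\| .
\]
Insert \eqref{eq:p} and use $L\sqrt{2c_1}=\mu/2$. By the triangle inequality in $\R^2$,
\[
\zeta_t\le\big[(1-\mu\eta_t/2)^2+C\eta_t^2\big]^{1/2}\zeta_{t-1}+C\eta_tw_t\le(1-\mu\eta/4)\zeta_{t-1}+C\eta w_t .
\]
Young's convolution inequality gives $\sum\zeta_t^2\lesssim\sum w_t^2$, and \eqref{eq:p} completes the proof.
\end{proof}

\subsection{Linearization in total variation}\label{se:lin}

Write $g_t^k=g_k(\theta^k_{t-1},\xi_t^k)$. Let $\vartheta_t^k$ be deterministic points with $|\vartheta_t^k-\ts|\lesssim1$. Let $W_t^k$ be independent vectors distributed as $g_k(\vartheta_t^k,\xi^k)$.

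\begin{proposition}\label{p:lin}
Let $\Delta_t$ be a square integrable function of $\theta_{t-1}$, and let $\delta_1\ge\eta$. Suppose that for $\kappa n/3\le t\le n$,
\begin{gather*}
K^{-1}\sum_k\IE|\theta^k_{t-1}-\vartheta_t^k|^4\le\delta_1^4,\\
\|\av{\Delta_t}\|+\|\av{\cL[\Delta]_{t-1}}\|+\|\av{H_t\cL[\Delta]_{t-1}}\|\le\delta_2/\sqrt K .
\end{gather*}
Then
\[
\tv\big(\av{\cL[g+\Delta]}_\cT,\av{\cL[W]}_\cT\big)\lesssim\big(R\delta_1^2\log n+n\delta_2^2\big)^{1/2}+n\delta_1^4+ne^{-cK}.
\]
\end{proposition}

\begin{proof}
\emph{Step I: a coupling of the noise.} We construct $g$ and $W$ together, without changing the law of $(\theta,g)$. For each $(t,k)$, let $\alpha$ and $\nu_t^k$ be given by Proposition \ref{p:split} at the point $\vartheta_t^k$. Call client $k$ \emph{near} at time $t$ if $|\theta^k_{t-1}-\vartheta_t^k|\le\epsilon_0$. Given the past $\cF_{t-1}$, proceed independently for each client.
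\begin{itemize}
\item Draw $V_t^k\sim\nu_t^k$, independently of the draws below.
\item If $k$ is near, declare it \emph{active} with probability $\alpha$. In that case put $g_t^k=W_t^k=V_t^k$.
\item If $k$ is near and inactive, draw $(g_t^k,W_t^k)$ from an optimal coupling of the two residual laws of Proposition \ref{p:split}. It can be chosen measurably \citep[Corollary 5.22]{villani}.
\item If $k$ is not near, it is inactive, and $g_t^k$ and $W_t^k$ are drawn independently from their laws.
\end{itemize}
Let $\Xi_t$ record which clients are active, together with the pairs $(g_t^k,W_t^k)$ of the inactive ones. Then $r_t=g_t-W_t$ is a function of $\Xi_t$, and $V_t$ is independent of $(\cF_{t-1},\Xi_t)$. Given $\cF_{t-1}$, the $r_t^k$ are independent and centered, with second moments $\lesssim|\theta^k_{t-1}-\vartheta_t^k|^2$. For clients that are not near, this holds because their distance is at least $\epsilon_0$.

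Hence, for a bounded deterministic array $B$, we have $K\|\av{Br_t}\|^2\lesssim\delta_1^2$ for $t\ge\kappa n/3$. For all $t$ the same quantity is $\lesssim1$, by Proposition \ref{p:stab}(a). Now \eqref{eq:kernel}, \eqref{eq:adjoint} and orthogonality give
\begin{equation}\label{eq:Lr}
K\|\av{B\cL[r]_t}\|^2\lesssim\eta\delta_1^2\qquad(t_0\le t\le n).
\end{equation}

Call $t\in(t_0,t_R]$ \emph{good} if at most $c_1K$ clients are not near and the number $N_t$ of active clients is at least $\alpha K/4$. By the Markov and Hoeffding inequalities,
\begin{equation}\label{eq:bad}
\IP(\text{some }t\text{ is not good})\lesssim n\delta_1^4+ne^{-cK}.
\end{equation}
Put $\omega_t^k=(K/N_t)1\{k\text{ active}\}$ if $t$ is good, and $\omega_t=\mathbf 1$ otherwise. Let $\varphi$ be the fraction of near clients. If $\varphi<1-c_1$, then $\omega_t=\mathbf 1$. Otherwise, by symmetry among the near clients, $\IE[\omega_t|\cF_{t-1}]$ is a convex combination of $\mathbf 1$ and $\varphi^{-1}1\{k\text{ near}\}$. The squared distance between these two arrays is $(1-\varphi)/\varphi\le2c_1$. So \eqref{eq:omega} holds.

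\emph{Step II: exact cancellation.} We spread each $\av{r_j}$ over the rest of its block. This is a discrete form of the bridge construction of \citet{emz}. For $j$ in the block $(t_{i-1},t_i]$, let $\Gamma_j=\sum_{s=j}^{t_i}\eta_s$. For $t$ in this block, put
\[
q_t=\sum_{t_{i-1}<j\le t}\frac{\eta_j}{\Gamma_j}\av{r_j}+1\{i=1\}\frac{\av{e^0_{t_0}}}{\Gamma_{t_0+1}},
\]
and apply Proposition \ref{p:steer}. By \eqref{eq:mean-e} and induction over the blocks, $\av{e_t}=0$ for all $t\in\cT$. Since $e=\cL[g+\Delta]-\cL[W+\omega h]$, this says that
\begin{equation}\label{eq:exact}
\av{\cL[g+\Delta]}_\cT=\av{\cL[W+\omega h]}_\cT .
\end{equation}

We now bound $w_t$. By \eqref{eq:Lr} and the hypothesis, the three terms that involve $\Delta$ or $e^0$ have squares $\lesssim(\eta\delta_1^2+\delta_2^2)/K$. Inside a block, $\av{e_t}$ is a combination, with coefficients in $[0,1]$, of $\av{e^0_{t_0}}$ and of at most $2/\eta$ orthogonal terms $\eta_j\av{r_j}$. It therefore obeys the same bound. Finally $\Gamma_{t_0+1}\ge1$ and $\eta_j/\Gamma_j\lesssim(t_i-j+1)^{-1}$, so
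\[
K\|q_t\|^2\lesssim\frac{\delta_1^2}{t_i-t+1}+\eta\delta_1^2+\delta_2^2 .
\]
Summing over $t$ and using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:energy}
K\sum_t\|h_t\|^2\lesssim R\delta_1^2\log n+n\delta_2^2 .
\end{equation}

\emph{Step III: change of measure.} Put $\tilde V_t=V_t+\omega_th_t$ at good times and $\tilde V_t=V_t$ at all other times. Let $\tilde W_t^k=\tilde V_t^k$ for active clients and $\tilde W_t^k=W_t^k$ for the others. Outside the event in \eqref{eq:bad}, $\tilde W=W+\omega h$.

The shift $\tilde V_t-V_t$ is a function of the past and of $\Xi_t$, and it does not involve $V_t$. So the sequence $(\Xi_t,\tilde V_t)_t$ determines all the other variables recursively. Let $P$ be its law. Define a second law $Q$ by keeping the conditional law of $\Xi_t$ given the past, and drawing $\tilde V_t$ from $\bigotimes_k\nu_t^k$ with no shift. Under $Q$, the conditional law of $\tilde W_t$ given the past is the law of $W_t$. Hence $\tilde W$ under $Q$ is distributed as $W$.

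Hellinger affinities multiply over independent coordinates. By Proposition \ref{p:split}(a), the conditional Hellinger deficiency between $P$ and $Q$ at time $t$ is therefore $\lesssim K\IE[|h_t|^2|\cF_{t-1}]$. Proposition \ref{p:chain} bounds $\tv(P,Q)$ by a constant times the square root of \eqref{eq:energy}. Together with \eqref{eq:bad} and \eqref{eq:exact}, this proves the claim.
\end{proof}

\subsection{Gaussian replacement}\label{se:gauss}

\begin{proposition}\label{p:gauss}
Let $Z_t^k$ be independent centered Gaussian vectors with the covariances of $W_t^k$. Then $\tv(\av{\cL[W]}_\cT,\av{\cL[Z]}_\cT)\lesssim R/\sqrt{nK}$.
\end{proposition}

\begin{proof}
Write $\av{\cL[\phi]}_\cT=\sum_{j\le t_R}\sum_ka_{jk}\phi_j^k$ with $a_{jk}\in\R^{Rd\times d}$, and put $G=\sum a_{jk}a_{jk}^\top$. An input $v\mathbf 1$ at time $t_i$ changes checkpoint $i$ by $\eta_{t_i}v$ and leaves the earlier ones unchanged. So the linear map is onto, $G$ is invertible, and
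\begin{equation}\label{eq:minnorm}
x^\top G^{-1}x=\min\Big\{\sum_{j,k}|\phi_j^k|^2:\ \av{\cL[\phi]}_\cT=x\Big\}.
\end{equation}

Fix $(j,k)$ and a unit vector $v$. Apply Proposition \ref{p:steer} with $\Delta=0$, $\omega=\mathbf 1$, and the deterministic $r$ whose only nonzero entry is $r_j^k=v$. By \eqref{eq:kernel} and \eqref{eq:adjoint}, for $t\ge t_0$,
\[
|\av{e^0_t}|+|\av{H_{t+1}e_t^0}|\lesssim K^{-1}\eta e^{-c\eta(t-j)}1\{t\ge j\}.
\]
Consider the block that contains $j$, or the first block if $j\le t_0$, and let $m'$ be its length. Take $q$ to be zero outside this block and constant on it, with the constant chosen so that \eqref{eq:mean-e} vanishes at the end of the block. Then $|q_t|\lesssim1/(m'K)$. Also $\av{e_t}=0$ on $\cT$, and $\av{e_{t-1}}$ is $O(\eta/K)$ for $t$ in this block and zero for $t$ in the others. Hence
\[
\sum_t|h_t|^2\lesssim\frac1{m'K^2}+\frac\eta{K^2}\lesssim\frac1{mK^2}.
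\]
The input $\phi_t=h_t\mathbf 1$ produces the checkpoints $a_{jk}v$. By \eqref{eq:minnorm}, $|G^{-1/2}a_{jk}|^2\lesssim1/(mK)$.

The covariance of $\av{\cL[W]}_\cT$ is at least $cG$. After standardizing, Proposition \ref{p:clt} applies with $D=Rd$ and $\varepsilon\asymp1/(mK)$. It gives the bound $\sqrt{R/(mK)}\asymp R/\sqrt{nK}$.
\end{proof}

\subsection{Final bound}\label{se:final}

Take $\vartheta_t^k=\IE\theta^k_{t-1}$, which is at bounded distance from $\ts$ by Proposition \ref{p:stab}(a), and take $H_t^k=\nabla^2F_k(\vartheta_t^k)$. Subtracting expectations in \eqref{eq:sgd} gives $\theta-\IE\theta=\cL[g+\Delta]$, where
\[
\Delta_t^k=\IE\psi_t^k(\theta^k_{t-1})-\psi_t^k(\theta^k_{t-1}),\qquad\psi_t^k(\theta)=\nabla F_k(\theta)-H_t^k\theta .
\]
By Proposition \ref{p:stab}(b), we may take $\delta_1^2=C\eta\pi_n$.

The derivative of $\psi_t^k$ at $\theta$ has norm at most $L|\theta-\vartheta_t^k|$. So for bounded deterministic $B$, Proposition \ref{p:stab}(c) gives $K\|\av{B\Delta_t}\|^2\lesssim\eta^2\pi_n$ for late $t$, and $K\|\av{B\Delta_t}\|^2\lesssim1$ for all $t$. By \eqref{eq:kernel}, \eqref{eq:adjoint} and Minkowski's inequality, we may take $\delta_2^2=C\eta^2\pi_n$.

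By \eqref{eq:R}, $n\delta_2^2+n\delta_1^4\lesssim R\eta\pi_n$. We may assume that $R\eta\pi_n\le1$, since otherwise \eqref{eq:main} is trivial. Propositions \ref{p:lin} and \ref{p:gauss} now give \eqref{eq:main}.\qed

\section{Proofs of Corollary \ref{cor:tv} and Theorem \ref{thm:sharp}}\label{se:proof-sharp}

\subsection{Proof of Corollary \ref{cor:tv}}

Let $x$ be the $k$th column of $\bC^s-J$, and put $a_s=|x|^2=(\bC^{2s})_{kk}-1/K$. In case (a), $a_s\le\rho^{2s}$, so $\pi_n\lesssim1/K+\eta$.

In case (b) we use the standard Nash argument. Since $\sum_i|x_i|\le2$, the number $M=\max_i|x_i|$ is at least $a_s/2$. Suppose that $M>0$ and, changing the sign of $x$ if necessary, that $x_i=M$ for some $i$. At most $4/M$ entries exceed $M/2$, and some entry does not, because the entries sum to zero. So $x$ drops by $M/2$ along a path of length at most $4/M$. The entries of $\bC^2$ on edges are at least $c_*^2$. By the Cauchy--Schwarz inequality,
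\[
a_s-a_{s+1}=\tfrac12\sum_{i,j}(\bC^2)_{ij}(x_i-x_j)^2\gtrsim M^3\gtrsim a_s^3 .
\]
Hence $a_s\lesssim(1+s)^{-1/2}$ and $\pi_n\lesssim1/K+\sqrt\eta$.

Now $R\eta/K\lesssim n^{1/2-\beta}$, $R\eta^2\lesssim n^{1-2\beta}$ and $R\eta^{3/2}\lesssim n^{1-3\beta/2}$. So the right side of \eqref{eq:main} tends to zero in both cases. A maximal coupling gives the second formulation.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Put $\cA_j^t=\prod_{j<s\le t}(I-\eta_sA)$, and define the \emph{innovations} of a record $y_\cT$ by
\begin{equation}\label{eq:innov}
I_i=y_{t_i}-\cA_{t_{i-1}}^{t_i}y_{t_{i-1}},\qquad2\le i\le R .
\end{equation}
In the present example $A=1$, and $Y_t=(1-\eta_t)Y_{t-1}+\eta_t\av{\xi_t+u_t}$ on every network. The innovations of $Y_\cT$ are therefore independent. Up to a constant, each is a sum of $mK$ independent exponential variables. Their weights are positive and of order $\eta/K$, because $m\eta\le1$. The innovations of a Gaussian vector are Gaussian. Proposition \ref{p:reflect} with $N=mK$ gives the lower bound $c\min\{1,\sqrt{(R-1)/(mK)}\}$.\qed

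\section{Proofs of Section \ref{se:lecam}}\label{se:proofs3}

\subsection{Proof of Theorem \ref{thm:lecam}}\label{se:proof-lecam}

Here $\tO$ hides constants and powers of $\log n$. All bounds are uniform over the problems and attacks in the statement. Since $K$ is polynomial in $n$, terms that decay faster than every power of $n$ can be ignored.

\subsubsection{Step I: moment bounds}

Let $P_{j,t}=C_t\cdots C_j$, $\gamma_j=(\nabla F_k(\theta^k_{j-1}))_k$ and $z_t=(I-J)\theta_t$. Then
\begin{equation}\label{eq:z}
z_t=(P_{1,t}-J)\theta_0+\sum_{j\le t}\eta_j(P_{j,t}-J)(-\gamma_j+g_j+u_j).
\end{equation}
The absolute row and column sums of $\bC^s-J$ are at most $\min\{2,\sqrt K\rho^s\}$. So for late $t$, only the terms with $t-j\le(\log n)^2$ matter. By Proposition \ref{p:stab}(a), $\max_k\|z_t^k\|_4=\tO(\eta)$.

Let $y_t=y_{t-1}-\eta_t\nabla F(y_{t-1})+\eta_t\av{u_t}$ with $y_0=Y_0$. For late $t$, the Cauchy--Schwarz inequality and the weakness of the attack give
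\[
|y_t-\ts|\lesssim\Psi(0,t)+\sum_j\eta_j\Psi(j,t)\upsilon_j=\tO(\sqrt{\eta/K}).
\]
Inequality \eqref{eq:M} below gives $\|\av{g_t}\|_4^2\lesssim1/K$. It then gives, for all but boundedly many $t$,
\begin{align*}
\|Y_t-y_t\|_4^2&\le\big((1-\mu\eta_t)\|Y_{t-1}-y_{t-1}\|_4+L\eta_t\max_k\|z_{t-1}^k\|_4\big)^2+C\eta_t^2/K\\
&\le(1-\mu\eta_t)\|Y_{t-1}-y_{t-1}\|_4^2+C\eta_t\big(\max_k\|z^k_{t-1}\|_4^2+\eta_t/K\big).
\end{align*}
Iterating and using \eqref{eq:kernel}, we find that for late $t$,
\begin{equation}\label{eq:apriori}
\max_k\|\theta_t^k-\ts\|_4\le\delta_1=\tO\big(\eta+\sqrt{\eta/K}\big).
\end{equation}

\subsubsection{Step II: linearization}

Define $b_t$ like $b$, but with $(\tau-1)/2$ replaced by the remainder of $t-1$ modulo $\tau$. The sequence $b_t$ is bounded and $\tau$-periodic, with mean $b$. Take $\vartheta_t^k=\ts$, $H_t^k=A$ and
\[
\Delta_t^k=A(\theta^k_{t-1}-\ts)-\nabla F_k(\theta^k_{t-1})-\eta_tb_t .
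\]
Averaging \eqref{eq:sgd} over the clients shows that $Y_t=\bar y_t+\av{\cL[g+\Delta]_t}$. Here $\bar y$ solves \eqref{eq:aga} with $Z=0$ and with $b_t$ in place of $b$. By Taylor's formula and \eqref{eq:apriori}, for late $t$,
\[
\Big\|\av{\Delta_t}+\eta_tb_t+K^{-1}\sum_kA^kz^k_{t-1}\Big\|\lesssim\delta_1^2 .
\]

We evaluate $K^{-1}\sum_kA^kz^k_{t-1}$ in $L^2$ by means of \eqref{eq:z}.
\begin{itemize}
\item The terms $g_j$ contribute $\tO(\eta/\sqrt K)$, by conditional independence over the clients.
\item The terms $u_j$ contribute $\tO(\eta\max_j\upsilon_j)=\tO(\eta/\sqrt K)$.
\item Replacing $\gamma_j$ by $\gamma^\star$ costs $\tO(\eta\delta_1)$, and replacing $\eta_j$ by $\eta_t$ costs $\tO(\eta/n)$.
\item What remains is $-\eta_tb_t$, up to a negligible tail. Indeed, the number of indices $j$ since the last synchronization is the remainder of $t-1$ modulo $\tau$, and these have $P_{j,t-1}=I$. Each earlier round contributes $\tau$ indices with $P_{j,t-1}=\bC^s$, for $s=1,2,\dots$
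\end{itemize}
Hence $\|\av{\Delta_t}\|=\tO(\eta^2+\eta/\sqrt K)$.

Since $H_t^k=A$, we have $\av{\cL[\Delta]_t}=\sum_j\eta_j\cA_j^t\av{\Delta_j}$ and $\av{H_{t+1}\cL[\Delta]_t}=A\av{\cL[\Delta]_t}$. So Proposition \ref{p:lin} applies with $\delta_2^2=\tO(K\eta^4+\eta^2)$. If $R=O(\sqrt{nK})$, then
\[
R\delta_1^2\log n+n\delta_2^2+n\delta_1^4=\tO\big(n^{1/2-\beta}+Kn^{1-4\beta}\big)\to0 .
\]
Therefore
\begin{equation}\label{eq:linA}
\tv\big(Y_\cT,\ \bar y_\cT+\av{\cL[W]}_\cT\big)\to0\qquad\text{whenever }R=O(\sqrt{nK}).
\end{equation}

\subsubsection{Step III: proof of (i)}

By \eqref{eq:linA} and Proposition \ref{p:gauss}, the claim holds with $b_t$ in place of $b$. It remains to compare two Gaussian vectors with the same covariance.

The first checkpoint of $Y^A$ and its innovations \eqref{eq:innov} are independent and determine $Y^A_\cT$. Their covariances are of order $\eta/K$ and $m\eta^2/K$ respectively. The drift $b$ contributes terms of order $\eta|b|$ and $m\eta^2|b|$ to their means.

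The sequence $b_j-b$ sums to zero over a round, and $\eta_j-\eta_{j+1}=O(\eta_j^2)$. So the sum of $\eta_j^2\cA_j^t(b_j-b)$ over the round that ends at time $s$ is $O(\eta_s^3\Psi(s,t))$. Replacing $b_t$ by $b$ thus changes the means by $O(\eta^2)$ and $O(m\eta^3)$. The squared Mahalanobis length of the change is
\[
O(K\eta^3+RmK\eta^4)=O(nK\eta^4)\to0 .
\]
This proves the convergence in total variation. The statement on the Le Cam distance follows by taking the identity map as the transition in both directions.

\subsubsection{Step IV: proof of (ii)}

Sufficiency is part (i). Suppose that $R\gtrsim\sqrt{nK}$ along a subsequence, so that $m\lesssim\sqrt{n/K}$. Discarding checkpoints does not increase total variation. We may therefore replace $m$ by a multiple of itself that is of order $\sqrt{n/K}$. Then $R\asymp mK$, $m\eta\to0$, and \eqref{eq:linA} holds.

The innovations of $\bar y_\cT+\av{\cL[W]}_\cT$ are independent. Up to constants, they equal
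\[
\sum_{t_{i-1}<j\le t_i}\eta_j\cA_j^{t_i}\av{W_j},\qquad\text{where }\eta_j\cA_j^{t_i}=\eta_{t_i}(I+o(1)).
\]
Their standardized projections on $e$ therefore have third cumulants $\gtrsim(mK)^{-1/2}$. By Proposition \ref{p:reflect} and \eqref{eq:linA}, the distance from $Y_\cT$ to the Gaussian laws stays bounded away from zero along the subsequence.\qed

\subsection{Proof of Theorem \ref{thm:attack}}

The events in question do not depend on the attack after time $t^*+\ell$, so we may switch it off at that time. The attack is then weak. By Theorem \ref{thm:lecam}(i), it suffices to prove both parts for $Y^A$. Put $N=n/\ell$.

(i) Let $M_i=\sum_j\eta_j\cA_j^{t_i}$ and $B_i=M_i^{-1}\sum_j\eta_j^2\cA_j^{t_i}$, where the sums run over the $i$th block. The vectors $U_i=M_i^{-1}I_i$, $i\ge2$, are independent and Gaussian. Since $m\eta\to0$, their covariances are $(S+o(1))/(mK)$. The mean of $U_i$ is $A\ts+B_ib$ for a block before the attack, and $A\ts+B_ib+v$ for a block inside it. The known matrix $B_i$ is symmetric, with spectrum in $[\eta_{t_i},\eta_{t_{i-1}}]$.

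Average $U_i$ over the first third, and separately over the last third, of the attack-free interval $[\kappa n,(1+\kappa)n/2]$. This estimates $A\ts+B'b$ and $A\ts+B''b$ with errors $O_\IP((nK)^{-1/2})$, where $B'-B''\succeq c\eta I$. Solving these two equations gives estimates $\hat U_i$ of $A\ts+B_ib$ with maximal error $O_\IP((nK)^{-1/2})$.

Choose $\varepsilon>0$ with $(1-2\varepsilon)\lambda>1+\varepsilon$. After time $(1+\kappa)n/2$, open a window of $w=\lfloor(1-2\varepsilon)\ell/m\rfloor$ consecutive blocks every $\lceil\varepsilon\ell/m\r\rceil$ blocks. Raise the alarm at the end of the first window for which
\[
\frac{mK}{w}\Big|S^{-1/2}\sum_{i\in\text{window}}(U_i-\hat U_i)\Big|^2>2(1+\varepsilon)\log N .
\]
The estimation error changes the square root of this statistic by $O_\IP(N^{-1/2})$, uniformly over the windows. There are $O(N)$ windows, and the relevant $\chi^2_d$ tail probability is $N^{-1-\varepsilon+o(1)}$. So the probability of a false alarm tends to zero.

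Under an attack, some window lies inside $(t^*,t^*+\ell]$. Its noncentrality is $(1-2\varepsilon-o(1))2\lambda\log N$. It therefore triggers the alarm with probability tending to one.

(ii) Choose $N'\asymp N$ admissible onset times whose intervals $(t^*,t^*+\ell]$ are disjoint. Reveal the whole path of $Y^A$, which can only help the alarm. Relative to $\IP_0$, the uniform mixture of the switched-off attacks has likelihood ratio
\[
\Lambda=\frac1{N'}\sum_{i=1}^{N'}\exp(aG_i-a^2/2),\qquad a^2=2\lambda\log N,
\]
where the $G_i$ are i.i.d.\ standard normal under $\IP_0$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\lambda<1$. By the von Bahr--Esseen inequality,
\[
\IE_0|\Lambda-1|^{1+\varepsilon}\lesssim N^{-\varepsilon+\varepsilon(1+\varepsilon)\lambda}\to0 .
\]
Hence the probability of $\{\hat T\le n\}$ under the mixture is $\IP_0(\hat T\le n)+o(1)$. It is at least the minimum in the statement.\qed

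\section{Auxiliary propositions}\label{se:aux}

Proposition \ref{p:stab} bounds the fluctuations of \DFL, using the functional dependence measure of \citet{wu05}. Proposition \ref{p:split} separates a smooth part from the noise without losing Lipschitz continuity.

\begin{proposition}\label{p:stab}
Under Assumptions \ref{ass:sc} and \ref{ass:mom}, the following hold on every network.
\begin{itemize}
\item[(a)] $\|\theta_t^k-\ts\|_4\lesssim1$ for all $t$ and $k$.
\item[(b)] $\|\theta_t^k-\IE\theta_t^k\|_4^2\lesssim\eta\pi_n$ for late $t$.
\item[(c)] Suppose that $|\psi^k(\theta)-\psi^k(\theta')|\le(|\theta-\IE\theta_t^k|+|\theta'-\IE\theta_t^k|)|\theta-\theta'|$, and put $\Phi=K^{-1}\sum_k\psi^k(\theta_t^k)$. Then $K\|\Phi-\IE\Phi\|^2$ is $\lesssim1$ for all $t$, and $\lesssim\eta^2\pi_n$ for late $t$.
\end{itemize}
\end{proposition}

For probability laws $P$ and $Q$, let $\mathfrak h(P,Q)=1-\int\sqrt{dP\,dQ}$ denote their Hellinger deficiency.

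\begin{proposition}\label{p:split}
Let $|\vartheta-\ts|\lesssim1$, and let $Q_\theta$ be the law of $g_k(\theta,\xi^k)$. There are a constant $\alpha\in(0,1/2]$ and a probability law $\nu$ such that:
\begin{itemize}
\item[(a)] $\mathfrak h(\nu,\nu(\cdot-h))\lesssim|h|^2$ for all $h\in\R^d$;
\item[(b)] for $|\theta-\vartheta|\le\epsilon_0$, the residual $Q^\circ_\theta=(Q_\theta-\alpha\nu)/(1-\alpha)$ is a probability law, and its quadratic Wasserstein distance from $Q_\vartheta^\circ$ is $\lesssim|\theta-\vartheta|$.
\end{itemize}
\end{proposition}

The next result is a weak form of the Hellinger chain rule of \citet{jayram}. We include its short proof.

\begin{proposition}\label{p:chain}
Let $P$ and $Q$ be laws of a finite sequence, with conditional laws $P_t$ and $Q_t$ given the past. Then $\tv(P,Q)\lesssim(\IE_P\sum_t\mathfrak h(P_t,Q_t))^{1/2}$.
\end{proposition}

The last two propositions are a central limit theorem in growing dimension and its converse.

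\begin{proposition}\label{p:clt}
Let $W_i\in\R^d$ be independent and centered, with $\|W_i\|_4\lesssim1$. Suppose that each law dominates $\epsilon_0$ times Lebesgue measure on a cube of side $\epsilon_0$. Let $a_i\in\R^{D\times d}$ satisfy $|a_i|^2\le\varepsilon$, and suppose that $U=\sum_ia_iW_i$ has covariance $I_D$. Then $\tv(U,N(0,I_D))\lesssim\sqrt{\varepsilon D}$, with a constant that does not depend on $D$.
\end{proposition}

\begin{proposition}\label{p:reflect}
Let $S_1,\dots,S_{R'}$ be independent real variables with variance one. Suppose that each is a sum of $N$ independent terms with fourth central moments $\lesssim N^{-2}$, and has third cumulant $\gtrsim N^{-1/2}$. If $N$ exceeds a constant, then $\tv((S_i)_i,G)\gtrsim\min\{1,\sqrt{R'/N}\}$ for every Gaussian vector $G$.
\end{proposition}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Proposition \ref{p:stab}]
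Suppose that $\IE[V|U]=0$, and put $x=\|U\|_4$ and $y=\|V\|_4$. Expanding gives $\IE|U+V|^4\le x^4+6x^2y^2+4xy^3+y^4$. Hence
\begin{equation}\label{eq:M}
\|U+V\|_4^2\le\|U\|_4^2+4\|V\|_4^2 .
\end{equation}
Apply the same local step, with fresh data, to two starting points. By \eqref{eq:M}, once $\eta_t$ is below a constant, their $L^4$ distance is multiplied by at most
\[
\big((1-\mu\eta_t)^2+16L^2\eta_t^2\big)^{1/2}\le1-\mu\eta_t/2 .
\]
The boundedly many earlier steps multiply it by a constant. A local step moves $\ts$ by at most $2L\eta_t$ in $L^4$, and $C_t$ takes convex combinations. This proves (a).

Let $\theta'$ be the run in which one observation $\xi_j^i$ is replaced by an independent copy. The same contraction, together with (a) and Minkowski's inequality, gives
\begin{equation}\label{eq:dep}
\|\theta_t^k-\theta_t'^k\|_4\lesssim\eta_j\Psi(j,t)\,(C_t\cdots C_j)_{ki}.
\end{equation}
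Reveal the observations one at a time. By Jensen's inequality, the martingale difference of a statistic at $(j,i)$ has $L^p$ norm at most that of its change under this replacement.

Now $\sum_i(\bC^s)_{ki}^2=(\bC^{2s})_{kk}$, which is nonincreasing in $s$. So \eqref{eq:M}, \eqref{eq:dep} and \eqref{eq:kernel} give
\[
\|\theta_t^k-\IE\theta_t^k\|_4^2\lesssim\eta^2\sum_{j\ge0}e^{-c\eta j}\big(\bC^{2\lfloor j/\tau\rfloor}\big)_{kk}\lesssim\eta\pi_n .
\]
This is (b).

For (c), put $\delta=\max_k\|\theta_t^k-\IE\theta_t^k\|_4$. The columns of $C_t\cdots C_j$ sum to one. So by H\"older's inequality and \eqref{eq:dep}, the replacement changes $\Phi$ by $\lesssim\delta\eta_j\Psi(j,t)/K$ in $L^2$. Hence $K\|\Phi-\IE\Phi\|^2\lesssim\delta^2\sum_j\eta_j^2\Psi(j,t)^2$. The claim follows from (a), (b) and \eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:split}]
Let $\nu$ have density $\chi^2$, where $\chi$ is a fixed smooth bump function translated into the cube of Assumption \ref{ass:doeblin}. Then $\mathfrak h(\nu,\nu(\cdot-h))\le\frac12|h|^2\int|\nabla\chi|^2$, which is (a). Choose $\alpha$ so that $Q_\theta\ge2\alpha\nu$ for $|\theta-\vartheta|\le\epsilon_0$. Then $Q_\theta\le2(1-\alpha)Q^\circ_\theta$.

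For (b) we use Theorem 8.3.1 of \citet{ags}. It implies that a weakly continuous curve $(Q_s)_{s\in[0,1]}$ of laws with finite second moments is $M$-Lipschitz for the quadratic Wasserstein distance if and only if it solves
\[
\partial_sQ_s+\mathrm{div}(v_sQ_s)=0\quad\text{with}\quad\int|v_s|^2dQ_s\le M^2\ \text{ for almost all }s .
\]
By Assumption \ref{ass:mom}, the curve $Q_s=Q_{\vartheta+s(\theta-\vartheta)}$ has this property with $M=2L|\theta-\vartheta|$. Since $\nu$ does not depend on $s$, the curve $Q_s^\circ$ solves the same equation with
\[
v_s^\circ=\frac{v_s}{1-\alpha}\,\frac{dQ_s}{dQ_s^\circ},\qquad\int|v_s^\circ|^2dQ_s^\circ\le\frac2{1-\alpha}\int|v_s|^2dQ_s\le4M^2 .
\]
So it is $2M$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:chain}]
Let $(1+\delta_t)^2$, with $\delta_t\ge-1$, be the density of the absolutely continuous part of $Q_t$ with respect to $P_t$, evaluated along the sequence. Put $\mathfrak h_t=\mathfrak h(P_t,Q_t)$ and $\varepsilon^2=\IE_P\sum\mathfrak h_t$. Under $P$ and given the past, $\delta_t$ has mean $-\mathfrak h_t$ and second moment at most $2\mathfrak h_t$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
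\[
\Big(1-\prod_t(1+\delta_t)^2\Big)_+\le2\Big|\sum_t\delta_t\Big|+4\sum_t\delta_t^2 .
\]
If some $\delta_t<-1/2$, this inequality is trivial. The $P$-expectation of the left side bounds $\tv(P,Q)$. That of the right side is at most $2\sqrt2\,\varepsilon+10\varepsilon^2$. Since $\tv\le1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:clt}]
We may assume that $\varepsilon D$ is below a small constant. The covariances of the $W_i$ are bounded above and below, so
\begin{equation}\label{eq:a}
cI\preceq\sum_ia_ia_i^\top\preceq CI,\qquad\sum_i|a_i|^4\lesssim\varepsilon D .
\end{equation}
Below, $Z\sim N(0,I_D)$ is independent of everything else. For a sum $U'$ of some of the terms $X_i=a_iW_i$, let $U'^G$ be an independent centered Gaussian vector with the same covariance.

\emph{Step I: a smoothed bound.} We claim that for every fixed $\sigma>0$,
\begin{equation}\label{eq:smooth}
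\tv(U'+\sigma Z,\ U'^G+\sigma Z)\lesssim\sqrt{\varepsilon D}.
\end{equation}
We use an infinite Taylor expansion, as in \citet{bonis}. For a Borel set $E$, the function $f(x)=\IP(x+\sigma Z\in E)$ is entire. Bessel's inequality for Hermite polynomials gives $|\nabla^jf|\le\sqrt{j!}\,\sigma^{-j}$ in Frobenius norm.

Let $x_s=\sqrt s\,U'+\sqrt{1-s}\,U'^G$. Let $X_i'$ be independent copies of the $X_i$, and put $D_i=X_i'-X_i$. The vector $x_s+\sqrt sD_i$ is independent of $X_i$, so $\IE[X_i\cdot\nabla f(x_s+\sqrt sD_i)]=0$. Together with Gaussian integration by parts, this gives
\[
2\frac d{ds}\IE f(x_s)=-\int_0^1\IE\sum_i\nabla^2f(x_s+y\sqrt sD_i)\cdot(X_i\otimes D_i)\,dy-\IE\nabla^2f(x_s)\cdot\var\,U' .
\]
First replace the argument $x_s+y\sqrt sD_i$ by $x_s$. Since $\IE[X_i\otimes D_i]=-\var X_i$, the result is at most
\[
C\Big\|\sum_i\big(X_i\otimes D_i+\var X_i\big)\Big\|\lesssim\sqrt{\varepsilon D}
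\]
in absolute value.

To bound the error of this replacement, let $1_i=1\{|X_i|\le1,|X_i'|\le1\}$. The terms with $1_i=0$ contribute $\lesssim\sum_i\IE|X_i|^4\lesssim\varepsilon D$. By Taylor expansion, the others contribute at most
\begin{equation}\label{eq:series}
\sum_{j\ge1}\frac{\sqrt{(j+2)!}}{j!\,\sigma^{j+2}}\,\|T_j\|,\qquad T_j=\sum_i1_i\,X_i\otimes D_i^{\otimes(j+1)} .
\end{equation}
Since $|D_i|\le2$ when $1_i=1$, independence gives $\|T_j-\IE T_j\|^2\le4^j\sum_i\IE|X_i|^2|D_i|^2\lesssim4^j\varepsilon D$. The block matrix $(a_i)_i$ has bounded operator norm by \eqref{eq:a}. Applying it to the first tensor index,
\[
|\IE T_j|^2\lesssim\sum_i\big|\IE\big[1_i\,W_i\otimes D_i^{\otimes(j+1)}\big]\big|^2\le4^{j-1}\sum_i\big(\IE|W_i||D_i|^2\big)^2\lesssim4^j\varepsilon D .
\]
So the series \eqref{eq:series} is $\lesssim\sqrt{\varepsilon D}$. Integrating over $s$ proves \eqref{eq:smooth}.

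\emph{Step II: extracting a Gaussian summand.} We use Theorem 2 of \citet{bg}. Let $V$ have i.i.d.\ coordinates whose law $\nu$ has mean zero, variance one and spectral gap $c_\nu\in(0,1]$. Let $MM^\top=I_D$. Let $\varepsilon_1$ and $\varepsilon_2$ be the largest diagonal entry and the largest absolute off-diagonal entry of $M^\top M$. The theorem states that
\begin{equation}\label{eq:bg}
\mathrm{KL}\big(MV\,\|\,N(0,I_D)\big)\le\frac{2(\varepsilon_1+\varepsilon_2^2D)}{c_\nu}\,D\;\mathrm{KL}\big(\nu\,\|\,N(0,1)\big).
\end{equation}
We apply it to a uniform law $\nu$, and we note that $\varepsilon_2\le\varepsilon_1$.

Split the indices into two classes by fair coin tosses. By \eqref{eq:a}, the covariance of the sum over either class differs from $I/2$ by $O(\sqrt{\varepsilon D})$ in root mean square Frobenius norm. So there is a deterministic split $U=U_1+U_2$ in which both covariances are at least $I/4$.

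For $i$ in the first class, write $W_i=\chi_iV_i+(1-\chi_i)V_i'$. Here the three variables are independent, $V_i$ is uniform on the cube, and $\chi_i$ is Bernoulli with a fixed positive mean. The matrix $G_\chi=\sum_i\chi_ia_ia_i^\top$ satisfies $\IE G_\chi\succeq2cI$ and $\|G_\chi-\IE G_\chi\|^2\lesssim\varepsilon D$. So $G_\chi\succeq cI$ outside an event of probability $O(\varepsilon D)$.

Condition on $(\chi,V')$ with $G_\chi\succeq cI$. Apply \eqref{eq:bg} to $M=G_\chi^{-1/2}(a_i)_{\chi_i=1}$ and the standardized coordinates of the $V_i$. Then $\varepsilon_1\lesssim\varepsilon$. By Pinsker's inequality, the conditional law of $U_1$ is within $O(\sqrt{\varepsilon D})$ of a Gaussian law with covariance at least $\sigma^2I$, for a constant $\sigma\in(0,1/2]$. Hence
\begin{equation}\label{eq:div}
\tv(U_1,\ \tilde U+\sigma Z)\lesssim\sqrt{\varepsilon D}
\end{equation}
for some random vector $\tilde U$ independent of $Z$.

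\emph{Step III: conclusion.} Write $\approx$ for a total variation distance $\lesssim\sqrt{\varepsilon D}$, and take all summands to be independent. Then
\[
U_1+U_2\approx\tilde U+\sigma Z+U_2\approx\tilde U+\sigma Z+U_2^G\approx U_1+U_2^G\approx U_1^G+U_2^G .
\]
The first and third steps use \eqref{eq:div}, and the second uses \eqref{eq:smooth}. The fourth also uses \eqref{eq:smooth}, because $U_2^G$ has covariance at least $\sigma^2I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:reflect}]
Let $\varphi$ be the characteristic function of one of the variables, and let $\kappa_3\asymp N^{-1/2}$ be its third cumulant. Expanding the characteristic functions of the $N$ terms gives
\[
\varphi(2)/\varphi(1)^2=\exp\big(-1-\mathrm i\kappa_3+O(1/N)\big).
\]
Replacing $S_i$ by $a-S_i$, for any real $a$, conjugates this ratio. It therefore changes the ratio by $\gtrsim N^{-1/2}$. The modulus $|\varphi(1)|$ is bounded below and is the same for both variables. Moreover, their characteristic functions differ by at most twice the total variation distance. Hence
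\[
\tv(S_i,\ a-S_i)\gtrsim N^{-1/2}\qquad\text{for every }a .
\]

\citet{kont} proved that, with a universal constant,
\[
\tv\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\ge c\min\Big\{1,\Big(\sum_i\tv(P_i,Q_i)^2\Big)^{1/2}\Big\}.
\]
So the vector $\mathbf S=(S_i)_i$ is at distance $\gtrsim\min\{1,\sqrt{R'/N}\}$ from $2\IE G-\mathbf S$. Since $G$ and $2\IE G-G$ have the same law, this distance is at most $2\tv(\mathbf S,G)$.
\end{proof}

\end{document}
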